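# Random CSPs with Symmetric Convex Constraints: The Sherrington–Kirkpatrick Model is the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $X$ be a $d\times n$ Gaussian matrix, $T$ a set of unit vectors, and $K\subset\mathbb R^d$ a symmetric convex set. We study the random constraint satisfaction problem (CSP) of finding $x\in T$ with $Xx\in K$. For every $T$ of large width, we determine to leading exponential order how much Gaussian measure $K$ needs in order to guarantee a solution, whatever its shape and dimension. The worst case is a high-dimensional Euclidean ball. For vector balancing, the critical measure is $\exp(-\mathsf P_*^2n)\approx2^{-0.84n}$, where $\mathsf P_*$ is the ground state energy of the Sherrington–Kirkpatrick model. The first moment threshold is therefore within 16% of the truth in every norm, and this constant is optimal. We also find the smallest possible exponential growth rate of the number of solutions. The proofs rest on a new Gaussian comparison inequality, obtained from a random flow of convex bodies.**

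## I. Introduction

Given independent standard Gaussian vectors $Y_1,\dots,Y_n\in\mathbb R^d$ and a symmetric convex set $K$, the random vector balancing problem asks for $\boldsymbol\sigma\in\Sigma_n\triangleq\{-1,1\}^n$ such that $n^{-1/2}\sum_i\boldsymbol\sigma(i)Y_i\in K$.

Motivated by randomized controlled trials (RCTs), Kızıldağ [1] considered boxes $K=\prod_{i\le d}[-2^{-c_in},2^{-c_in}]$ with $d$ fixed, and proved a sharp phase transition at $\sum_ic_i=1$. Thus the shape of the box is irrelevant: solutions appear when its Gaussian measure passes the first moment threshold $2^{-n}$. The same rule governs number partitioning [2], cubes in dimension $d=o(n)$ [3], [4], and the symmetric binary perceptron [5]–[7].

These results use second moment computations that factor over coordinates. Much less is known without such a product structure. For the operator norm of Gaussian matrices, Maillard [8] obtained bounds on the threshold whose ratio is unbounded. He also showed, under a technical hypothesis, that the second moment method can fail. For fractional Brownian motion in the supremum norm, the high-probability bounds of Luo and Xu [9] differ by a logarithmic factor. Concentration results for general feasibility problems [10] do not locate the threshold.

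We ask how far the rule of [1] extends: *how much Gaussian measure guarantees a solution, for every symmetric convex constraint in every dimension?* We answer this exactly at the exponential scale, for the hypercube and for any other set $T$ of admissible vectors.

The worst-case results closest in form are those of Giannopoulos [11] and Banaszczyk [12]. The first gives partial colorings for bodies of exponentially small measure, and the second gives full colorings for bodies of measure $1/2$. Our theorem also complements Gordon's inequality [13], which bounds $\min_{x\in T}\|Xx\|$ from below and can be reversed for convex problems [14]. We bound this minimum from above with no convexity assumption on $T$. When $T$ is the sphere, links between small-ball probabilities and random sections, with unspecified constants, appear in [15], [16].

Section II defines the model, Section III states the results, Section IV lists open questions, and Section V contains the proofs.

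**Notation.** We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, $g$ for a standard Gaussian vector, and $\bar\Phi(t)=\gamma_1([t,\infty))$. The Euclidean norm is $|\cdot|$ and its unit ball is $B$. Matrices carry the inner product associated with the Frobenius norm $\|\cdot\|_F$. A set $K$ is symmetric if $K=-K$. A compact convex set $L$ has support function $h_L$ and surface area $\operatorname{Per}L$, with $\operatorname{Per}\varnothing=0$. We put $L\ominus sB=\{y:y+sB\subset L\}$. Logarithms are natural.

## II. Model and Motivation

**Definition 1.** *Let $X\in\mathbb R^{d\times n}$ have i.i.d. $\mathcal N(0,1)$ entries. For a compact set $T\subset\mathbb R^n$ of unit vectors and a closed symmetric convex set $K\subset\mathbb R^d$, define*
$$\mathcal F(T,K)\triangleq\{x\in T:Xx\in K\}.$$

Vector balancing is the case $T=\bar\Sigma_n\triangleq n^{-1/2}\Sigma_n$. The appropriate measure of the size of $T$ turns out to be the following.

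**Definition 2.** *Let $G\in\mathbb R^{n\times n}$ have i.i.d. $\mathcal N(0,1)$ entries, and let $H(x)=\langle Gx,x\rangle$, so that $\mathbb E[H(x)H(x')]=\langle x,x'\rangle^2$. The quadratic width of $T$ is*
$$w(T)\triangleq\mathbb E\max_{x\in T}H(x).$$

*a) Design of RCTs:* The set $K$ is the balance criterion. Separate tolerances give the boxes of [1]. The Mahalanobis criterion [17] and kernel criteria [18] give ellipsoids, and several criteria together give an intersection. The set $T$ encodes restrictions on the assignment, such as equal group sizes or a limit on the number of reassignments from an earlier trial. The number $\gamma_d(K)$ is the probability that one fixed assignment is acceptable. Our results certify from this number alone that an acceptable design exists.

*b) Connection to spin glasses:* The Sherrington–Kirkpatrick (SK) Hamiltonian is $H_{\rm SK}(\boldsymbol\sigma)=n^{-1/2}\sum_{i<j}g_{ij}\boldsymbol\sigma(i)\boldsymbol\sigma(j)$. Taking $g_{ij}=(G_{ij}+G_{ji})/\sqrt2$ gives
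$$H(\boldsymbol\sigma/\sqrt n)=\sqrt{2/n}\,H_{\rm SK}(\boldsymbol\sigma)+\operatorname{tr}(G)/n.\tag{1}$$
The limits
$$F(\beta)=\lim_n\frac1n\mathbb E\log\sum_{\boldsymbol\sigma}e^{\beta H_{\rm SK}(\boldsymbol\sigma)},\qquad \mathsf P_*=\lim_n\frac1n\mathbb E\max_{\boldsymbol\sigma}H_{\rm SK}(\boldsymbol\sigma)$$
exist [19] and are given by the Parisi formula [20]. Numerically, $\mathsf P_*\approx0.7632$ [21]. By (1),
$$w(\bar\Sigma_n)^2/2=(\mathsf P_*^2+o(1))\,n.\tag{2}$$

## III. Main Results

### A. Existence of Solutions: A Sharp Universal Threshold

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a $w_0(\epsilon)$ such that the following hold for every $n$ and every $T$ with $w(T)\ge w_0(\epsilon)$.*

(a) *For every $d$ and every closed symmetric convex $K\subset\mathbb R^d$,*
$$\log\frac1{\gamma_d(K)}\le(1-\epsilon)\frac{w(T)^2}2\quad\Longrightarrow\quad\mathbb P[\mathcal F(T,K)\ne\varnothing]\ge1-\epsilon.$$

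(b) *For all sufficiently large $d$, the centered Euclidean ball $K\subset\mathbb R^d$ with $\log(1/\gamma_d(K))=(1+\epsilon)w(T)^2/2$ satisfies $\mathbb P[\mathcal F(T,K)\neq\varnothing]\le\epsilon$.*

Part (a) assumes no relation between $d$ and $n$, and it does not dilate or enlarge $K$. Part (b) shows that it is sharp for each $T$ separately.

**Proof Idea.** We remove the randomness of $X$ in small portions. Each portion is replaced by two random displacements of the boundary of $K$. One is shared by all $x$ and is quadratic in the normal vector. The other is driven by a fresh copy of $H(x)$.

Suppose two candidates have overlap $q$, and the normals at their images have overlap $q'$. The replacement preserves the acceptance probability of each candidate, and changes their correlation from $qq'$ to $(q^2+q'^2)/2$. This can only increase the probability that all candidates fail.

The shared displacement could destroy the measure of the body. We prevent this by choosing the covariance of each portion so that an averaged surface measure is isotropic. The process continues until only boundedly many dimensions remain, and these are handled directly.

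Two ingredients have earlier counterparts. Bates and Sohn [22] bound products of overlaps by the AM–GM inequality to compare multi-species and single-species spin glasses. An adaptively chosen covariance is a feature of Eldan's stochastic localization [23].

### B. Vector Balancing in an Arbitrary Norm

**Corollary 1.** *Let $K_n\subset\mathbb R^{d_n}$ be closed, symmetric and convex, with $\gamma_{d_n}(K_n)\ge e^{-cn}$ and $d_n$ arbitrary. If $c<\mathsf P_*^2$, then $\mathcal F(\bar\Sigma_n,K_n)\ne\varnothing$ w.h.p. This statement is false for every $c>\mathsf P_*^2$. For even $n$, both assertions remain true if the two groups must have equal size.*

By Markov's inequality, there is w.h.p. no solution when $\gamma_{d_n}(K_n)=o(2^{-n})$. So for every family of symmetric convex constraints, the transition occurs in the range
$$0.5824\approx\mathsf P_*^2\ \le\ \frac1n\log\frac1{\gamma_d(K)}\ \le\ \log2\approx0.6931.$$
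The boxes of [1] attain the right endpoint, and Euclidean balls attain the left.

Neither symmetry nor convexity can be dropped. For $d=1$ we have $\max_{x\in\bar\Sigma_n}|Xx|\sim\sqrt{2n/\pi}$. Hence the sets $\{y\ge t\}$ and $\{|y|\ge t\}$ are missed as soon as $c>1/\pi\approx0.318$.

**Corollary 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered Gaussian vectors in a separable Banach space. If $\mathbb P[\|Y_1\|\le r_n]\ge e^{-cn}$ with $c<\mathsf P_*^2$, then w.h.p.*
$$\min_{\boldsymbol\sigma\in\Sigma_n}\Big\|\sum_i\boldsymbol\sigma(i)Y_i\Big\|\le r_n\sqrt n.$$

For fractional Brownian motion with Hurst index $h$, one has $-\log\mathbb P[\|Y_1\|_\infty\le r]=\Theta(r^{-1/h})$ [24]. Its discrepancy is therefore $\Theta(n^{1/2-h})$ w.h.p., which closes the gap in [9].

For $n$ matrices from the Gaussian orthogonal ensemble of size $m$, let $\tau_1(\kappa)$ be the first moment threshold for $n/m^2$ at margin $\kappa$, computed in [8]. Corollary 2 gives solutions above $(\log2/\mathsf P_*^2)\,\tau_1(\kappa)\approx1.19\,\tau_1(\kappa)$. This bound tends to zero as $\kappa\uparrow2$, where the satisfiability bound of [8] is about $5.67$.

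### C. The Number of Solutions

Let $\mathsf s(t)\triangleq\inf_{\beta\ge0}\{F(\beta)-\beta t\}$ be the entropy of the SK model at energy $t$.

**Theorem 2.** *Fix $c\in(0,\mathsf P_*^2)$ and $\epsilon>0$.*

(a) *For all $K_n$ as in Corollary 1, w.h.p. $\frac1n\log|\mathcal F(\bar\Sigma_n,K_n)|\ge\mathsf s(\sqrt c)-\epsilon$.*

(b) *There are Euclidean balls $K_n$ of measure $e^{-cn}$ for which, w.h.p., $\frac1n\log|\mathcal F(\bar\Sigma_n,K_n)|\le\mathsf s(\sqrt c)+\epsilon$.*

The free energy $F(\beta)$ equals $\log2+\beta^2/4$ for $\beta\le1$ [25], and is strictly smaller for $\beta>1$ [26]. Hence $\mathsf s(\sqrt c)=\log2-c$ exactly when $c\le1/4$. For every symmetric convex constraint of measure $e^{-cn}$ with $c\le1/4$, the number of solutions thus agrees with its expectation up to a factor $e^{o(n)}$. The constant $1/4$ is optimal.

## IV. Future Work

Our proof does not give an efficient algorithm, and we have not estimated $w_0(\epsilon)$. It would be interesting to find a geometric characterization of the bodies whose threshold is exactly $\log2$. For convex sets without symmetry, half-spaces show that the universal exponent on the hypercube is at most $1/\pi$, and we conjecture equality. Finally, the flow uses Gaussianity in an essential way, and an extension to other covariate distributions would be useful for RCTs.

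## V. Proofs

### A. Auxiliary Results

We use the Sudakov–Fernique inequality, Anderson's inequality [27], and basic properties of mixed volumes [28]. Since $\max_TH$ is a 1-Lipschitz function of $G$, the variable $\max_TH-w(T)$ is 1-subgaussian. In particular, each of its tails at distance $t$ is at most $e^{-t^2/2}$. We refer to this as *concentration*.

Throughout, $H_1,H_2,\dots$ are independent copies of $H$, and
$$\omega^x\triangleq(H_1(x),\dots,H_J(x))\in\mathbb R^J.$$

**Lemma 1.** *Let $T$ be finite, let $t\le w(T)$, and let $\Omega\subset\mathbb R^J$ be a Borel set with $\gamma_J(\Omega)\ge\bar\Phi(t)$. Then*
$$\mathbb P[\omega^x\notin\Omega\text{ for all }x\in T]\le e^{-(w(T)-t)^2/2}.$$

*Proof.* We use the following theorem of Neeman [29]. Let $g_1,\dots,g_m$ be jointly Gaussian standard vectors in $\mathbb R^J$ with $\mathbb E[g_ig_j^\top]=a_{ij}I$ and all $a_{ij}\ge0$. Among Borel sets $A_i$ of prescribed Gaussian measures, $\mathbb P[g_i\in A_i\text{ for all }i]$ is maximized by parallel half-spaces $\{y:y_1\le t_i\}$.

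Here the correlations $\langle x,x'\rangle^2$ are nonnegative. The probability in the lemma is therefore at most $\mathbb P[\max_TH\le t]$, and concentration applies. □

The next lemma bounds the volume lost in rounding the corners of a body.

**Lemma 2.** *Let $L$ be a convex body, $s>0$, and $L'=(L\ominus sB)+sB$. Then*
$$\operatorname{vol}L-\operatorname{vol}L'\le s\,(\operatorname{Per}L-\operatorname{Per}L').$$

*Proof.* Put $L_t=L\ominus tB$. The coarea formula gives $\operatorname{vol}L-\operatorname{vol}L_s=\int_0^s\operatorname{Per}L_t\,dt$. If $L_s=\varnothing$, the claim follows from $\operatorname{Per}L_t\le\operatorname{Per}L$.

Otherwise put $L_t'=L_s+(s-t)B\subset L_t$, so that
$$\operatorname{vol}L-\operatorname{vol}L'=\int_0^s(\operatorname{Per}L_t-\operatorname{Per}L'_t)\,dt.$$
By Steiner's formula and monotonicity of mixed volumes, the integrand is at most $\operatorname{Per}(L_t+tB)-\operatorname{Per}(L_t'+tB)$. Finally, $L_t+tB\subset L$ and $L_t'+tB=L'$. □

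For a matrix $C\succeq0$ and a vector $v$, define
$$\mathcal M_C(v)=\frac{uu^\top}{|u|},\qquad u=C^{1/2}v,$$
with value zero when $u=0$. The following is a version of Petty's minimal surface area position [30].

**Lemma 3.** *Let $\mu$ be a finite measure on $\mathbb R^d$ with finite first moment, and let $E$ be a subspace of dimension $m\ge1$. There is a $C\succeq0$ of trace one and with range in $E$ such that $M=\int\mathcal M_C\,d\mu$ satisfies $(\operatorname{tr}M)^2\ge m\|M\|_F^2$.*

*Proof.* If some unit vector $e\in E$ is orthogonal to $\mu$-almost every $v$, take $C=ee^\top$, which gives $M=0$.

Otherwise, let $\Pi$ be the projection onto $E$. Then $A\mapsto\int|A\Pi v|\,d\mu$ is a norm on operators on $E$, so it has a minimizer on $\{\det A=1\}$. By polar decomposition we may take $A$ positive definite. Let $C=A^2\Pi/\operatorname{tr}A^2$. Differentiating along $e^{tD}A$ shows that $\langle D,M\rangle=0$ for every traceless operator $D$ on $E$. Hence $M$ is a multiple of $\Pi$. □

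### B. Proof of Theorem 1

A *$k$-dimensional family* assigns to each $\omega$ in some $\mathbb R^J$ a closed symmetric convex set $K(\omega)\subset\mathbb R^k$, possibly empty, with Borel graph. Its *mass* is $\int\gamma_k(K(\omega))\,d\gamma_J(\omega)$. We allow $k=0$, with $\gamma_0(\{0\})=1$.

Let $X_k$ be a $k\times n$ standard Gaussian matrix independent of the $H_j$. Define
$$\mathsf p_k(T,z)\triangleq\sup\ \mathbb P[X_kx\notin K(\omega^x)\text{ for all }x\in T],$$
where the supremum is over all $k$-dimensional families of mass at least $z$. Our comparison inequality is the following.

**Proposition 1.** *Let $T$ be finite, let $k\ge0$ be an integer, and put $\theta=\frac{2k+4}{2k+1}$. For every $z\in(0,1)$ and every closed symmetric convex $K\subset\mathbb R^d$ of positive measure,*
$$\mathbb P[\mathcal F(T,K)=\varnothing]\le\mathsf p_k(T,z)+\sqrt{z\,\gamma_d(K)^{-\theta}}.$$

It reduces the problem to bounded dimension, which is treated next.

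**Proposition 2.** *Fix $k\ge1$ and $\lambda\in(0,1)$. Let $S$ be a finite set of unit vectors with $w(S)\ge u$. Let $K_x\subset\mathbb R^k$, $x\in S$, be closed symmetric convex sets with $\gamma_k(K_x)\ge e^{-\lambda u^2/2}$. Then*
$$\mathbb P[X_kx\notin K_x\text{ for all }x\in S]\to0\quad\text{as }u\to\infty,$$
*uniformly in $n$, $S$ and the sets $K_x$.*

We prove these propositions in Sections V-E and V-F.

**Part (a).** Finite subsets of $T$ have width arbitrarily close to $w(T)$. After decreasing $\epsilon$, we may therefore assume that $T$ is finite. Put $\mathcal I=w(T)^2/2$ and $\alpha=\epsilon/8$. Limits are taken as $\mathcal I\to\infty$ with $\epsilon$ fixed, uniformly in all other data.

Choose $k=k(\epsilon)\ge1$ with $\theta(1-8\alpha)\le1-7\alpha$, and let $z=e^{-(1-6\alpha)\mathcal I}$. The last term in Proposition 1 is at most $e^{-\alpha\mathcal I/2}$. It remains to show that $\mathsf p_k(T,z)\to0$.

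Fix a family of mass at least $z$, and let $\Omega_p=\{\omega:\gamma_k(K(\omega))\ge p\}$. Since $\int_{z/2}^1\gamma_J(\Omega_p)\,dp\ge z/2$, some $p\le1$ satisfies
$$p\,\gamma_J(\Omega_p)\ge\frac z{2\log(2/z)}\ge e^{-(1-5\alpha)\mathcal I}.$$
Write $p=e^{-b\mathcal I}$, where $0\le b\le1$. Define
$$u=\sqrt{2(b+\alpha)\mathcal I},\qquad u'=\sqrt{2(b+2\alpha)\mathcal I},\qquad S=\{x\in T:\omega^x\in\Omega_p\}.$$

For large $\mathcal I$, the set $\Omega_p\times[u',\infty)\subset\mathbb R^{J+1}$ has measure at least $e^{-(1-2\alpha)\mathcal I}\ge\bar\Phi(\sqrt{1-2\alpha}\,w(T))$. By Lemma 1, w.h.p. some $x\in S$ has $H_{J+1}(x)\ge u'$.

The set $S$ is independent of $H_{J+1}$. If $w(S)<u$, the preceding event has conditional probability at most $e^{-(u'-u)^2/2}=o(1)$. Hence $w(S)\ge u$ w.h.p.

For $x\in S$, the set $K_x=K(\omega^x)$ has measure at least $p\ge e^{-\lambda u^2/2}$, where $\lambda=1/(1+\alpha)$. Conditioning on $H_1,\dots,H_J$ and applying Proposition 2 proves (a).

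**Part (b).** Fix $n$ and let $d\to\infty$. By the central limit theorem, $(X^\top X-dI)/\sqrt{2d}$ converges in law to $(G+G^\top)/2$. Consequently
$$\Big(\frac{d-|Xx|^2}{\sqrt{2d}}\Big)_{x\in T}\ \Longrightarrow\ (H(x))_{x\in T}\tag{3}$$
in the uniform topology. If $K$ is the ball of measure $\bar\Phi(t)$, it follows that
$$\limsup_{d\to\infty}\mathbb P[\mathcal F(T,K)\neq\varnothing]\le\mathbb P[\max_TH\ge t].$$
When $\bar\Phi(t)=e^{-(1+\epsilon)\mathcal I}$ and $\mathcal I$ is large, we have $t\ge(1+\epsilon/4)w(T)$. Concentration finishes the proof. □

### C. Proofs of Corollaries 1 and 2

For $\bar\Sigma_n$, Corollary 1 follows from Theorem 1 and (2).

Now let $T\subset\bar\Sigma_n$ consist of the signings with equal group sizes. The law of $H$ is invariant under coordinate sign changes. The maximizing pair $\pm x$ over $\bar\Sigma_n$ therefore lies in $T$ with probability $\Theta(n^{-1/2})$. Concentration of both maxima gives $w(T)\ge w(\bar\Sigma_n)-O(\sqrt{\log n})$, so Theorem 1 yields the same threshold.

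For Corollary 2, write the norm as $\sup_j|\ell_j(\cdot)|$ for a sequence of continuous linear functionals. The first $m$ constraints form an instance of Definition 1 with measure at least $e^{-cn}$. The bound in Theorem 1 does not depend on $m$. The solution sets are finite and decrease with $m$, so the bound passes to their intersection. □

### D. Proof of Theorem 2

**Part (a).** The function $\mathsf s$ is concave and finite on $[0,\mathsf P_*]$. We can therefore choose $t\in(\sqrt c,\mathsf P_*)$ with $\mathsf s(t)\ge\mathsf s(\sqrt c)-\epsilon/4$. The function $F$ is convex and differentiable [31], with $F'(0)=0$ and $F'(\beta)\to\mathsf P_*$ as $\beta\to\infty$. Choose $\beta$ with $F'(\beta)=t$, so that $\mathsf s(t)=F(\beta)-\beta t$.

Fix a small $\eta>0$ with $t-2\eta>\sqrt c$. The normalized log-partition function converges in probability at every temperature. Chernoff's bound at temperatures near $\beta$ then shows that, w.h.p., the Gibbs measure at $\beta$ gives mass $1-o(1)$ to $\{|H_{\rm SK}/n-t|\le\eta\}$. For small enough $\eta$, it follows that w.h.p. at least $e^{n(\mathsf s(t)-\epsilon/4)}$ signings have $H_{\rm SK}\ge(t-\eta)n$.

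Let $p=e^{-n(\mathsf s(t)-\epsilon/2)}$. If $p\ge1$, the claim follows from Corollary 1. Otherwise, form $T$ by keeping each point of $\bar\Sigma_n$ independently with probability $p$.

W.h.p. $T$ contains one of the signings above. By (1) and concentration, $w(T)\ge\sqrt{2n}\,(t-2\eta)$ w.h.p. Theorem 1 now shows that $T$ meets $\mathcal F=\mathcal F(\bar\Sigma_n,K_n)$ w.h.p. Since
$$\mathbb P[T\cap\mathcal F\ne\varnothing\mid X]\le p|\mathcal F|,$$
we conclude that $|\mathcal F|\ge1/(2p)$ w.h.p.

**Part (b).** Define $t_n$ by $\bar\Phi(t_n)=e^{-cn}$, so that $t_n\sim\sqrt{2cn}$. By (3), if $d_n$ grows fast enough, the solution set of the ball is within total variation distance $o(1)$ of $\{x\in\bar\Sigma_n:H(x)\ge t_n\}$. By (1), for each $\beta\ge0$, this set w.h.p. has at most $\exp(n(F(\beta)-\beta\sqrt c+o(1)))$ elements. Optimize over $\beta$. □

### E. Proof of Proposition 1

We may assume that $d\ge k+2$ and that $K$ is compact, by passing to $K\times\mathbb R^{k+2}$ and intersecting with large balls.

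We use six small parameters $\delta,\rho,\eta,\kappa,r,\tau$. They are chosen in this order, each sufficiently small in terms of its predecessors and of $T,K,k,z$. The notation $o(1)$ refers to this iterated limit. Constants in $O(\cdot)$ may depend on these data and on all parameters except the time step $\tau$. They are uniform over the evolving bodies and over points.

**A random perturbation of a body.** Let $\kappa I\preceq C\preceq2I$. Let $W$ be a $d\times d$ standard Gaussian matrix, and let $\omega$ be an independent $\mathcal N(0,1)$ variable. Set
$$\xi(v)=\sqrt{\tau/2}\,\big\langle W+\omega I,\ \mathcal M_C(v)\big\rangle.\tag{4}$$
This function is even, 1-homogeneous, and smooth away from zero. Let $\|\xi\|$ be the maximum of $|\xi|+|\nabla\xi|+\|\nabla^2\xi\|_{\rm op}$ on the unit sphere. Then $\mathbb E\|\xi\|^m=O(\tau^{m/2})$, with constants depending only on $m,d,\kappa$.

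For every fixed $v\neq0$,
$$\nabla\xi(v)\sim\mathcal N(0,\tau C).\tag{5}$$
To see this, write $\xi(v)=\sqrt{\tau/2}\,\psi(C^{1/2}v)$, where $\psi(u)=\langle Wu,u\rangle/|u|+\omega|u|$. The coordinates of $\nabla\psi(e_1)$ are $W_{11}+\omega$ and $W_{1i}+W_{i1}$ for $i\ge2$. They are independent with variance 2. Rotation invariance and homogeneity give (5).

Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$, and put $\chi_a(t)=\chi(t/a)$. For a nonempty compact symmetric convex set $L$ and $a\in\{r,\rho\}$, define
$$D_\xi(y)=\max_{|v|=1}\{\langle v,y\rangle-h_L(v)+\xi(v)\},\qquad L^\xi=\{D_\xi\le0\},$$
$$f_L=\chi_a(\operatorname{dist}(\cdot,L))=\chi_a(D_0),\qquad f_L^\xi=\chi_a(D_\xi).$$
The set $L^\xi$ is compact, symmetric and convex, possibly empty. For $L=\varnothing$, put $L^\xi=\varnothing$ and $f_L=f_L^\xi=0$. Since the projection onto $L$ is 1-Lipschitz, $\nabla f_L$ is bounded and Lipschitz, uniformly in $L$.

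**Lemma 4.** *For every $y\in\mathbb R^d$:*

(a) $f_{L^\xi}(y)\le f_L^\xi(y)$.

(b) $f_L^\xi(y)=f_L(y)-\xi(\nabla f_L(y))+O(\|\xi\|^2)$.

(c) $\mathbb Ef_L^\xi(y)=\mathbb Ef_L(y+\sqrt\tau\,C^{1/2}g)+O(\tau^{3/2})$.

*Proof.* The function $D_\xi$ is 1-Lipschitz and nonpositive on $L^\xi$. Thus $D_\xi\le\operatorname{dist}(\cdot,L^\xi)$, which gives (a).

Let $t=\operatorname{dist}(y,L)$. If $t<a/2$, then $f_L=1$ on $y+(a/2)B$, and $f_L^\xi(y)=1$ unless $\|\xi\|>a/2$. Both (b) and (c) follow in this case.

Suppose $t\ge a/2$. Let $v_0$ be the unit vector pointing to $y$ from its projection onto $L$. For unit vectors $v$,
$$\langle v,y\rangle-h_L(v)\le t\langle v,v_0\rangle=t-\tfrac t2|v-v_0|^2,$$
with equality at $v_0$.

Put $\zeta=\nabla\xi(v_0)$. Both $\xi$ and $\langle\zeta,\cdot\rangle$ are $\|\xi\|$-Lipschitz. The maxima defining $D_\xi(y)$ and $D_0(y+\zeta)$ are therefore attained within distance $4\|\xi\|/a$ of $v_0$. By Euler's identity and Taylor's theorem, $\xi(v)-\langle\zeta,v\rangle=O(\|\xi\||v-v_0|^2)$ on the sphere. Hence
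$$f_L^\xi(y)=f_L(y+\zeta)+O(\min\{1,\|\xi\|^3\}).$$
Together with (5), this gives (c). For (b), expand $f_L(y+\zeta)$ and note that $\nabla f_L(y)=\chi_a'(t)v_0$ with $\chi_a'(t)\le0$. Thus $\langle\nabla f_L(y),\zeta\rangle=\chi_a'(t)\xi(v_0)=-\xi(\nabla f_L(y))$. □

**The flow.** Let $J=\lceil d/\tau\rceil$. Let $W_1,\dots,W_J$ be independent copies of $W$, also independent of $X$ and the $H_j$. From now on, $\omega$ denotes a point of $\mathbb R^J$, and $\mathbb E_\omega$ is integration against $\gamma_J$.

We construct sets $L_j(\omega)$ that depend on $W_{\le j}$ and $\omega_{\le j}$. We also construct matrices $\Lambda_j,\Lambda_j'$ that depend only on $W_{<j}$. Start from
$$L_0=K,\qquad\Lambda_0=I,\qquad\Lambda_0'=(1-\eta)I.$$
Using the cutoff $a=r$, define
$$\Gamma_j(\omega)=\mathbb E_gf_{L_j(\omega)}(\Lambda_j^{1/2}g),\qquad\Theta(t)=(t+\delta)^\theta,\qquad Z_j=\mathbb E_\omega\Theta(\Gamma_j).$$
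Since $1<\theta\le4$, we have $\Theta'\le32$ on $[0,1]$.

If the $(k+1)$-st largest eigenvalue of $\Lambda_j'$ is less than $\tau$, stop and keep all quantities constant thereafter. Otherwise proceed as follows.

1. Let $E$ be the span of $k+1$ leading eigenvectors of $\Lambda_j'$. Let $\mu_j$ be the law of $\nabla f_{L_j(\omega)}(\Lambda_j^{1/2}g)$ over $(\omega,g)$, weighted by $\Theta'(\Gamma_j(\omega))$.
2. Apply Lemma 3 to $\mu_j$ and $E$ to obtain a matrix $C'$. The admissible matrices form a nonempty compact set, and we choose one measurably.
3. Set $C=C'+\kappa I$, $\ \Lambda_{j+1}=\Lambda_j-\tau C$ and $\Lambda'_{j+1}=\Lambda'_j-\tau C'$.
4. Define $\xi_{j+1}$ by (4), using $C$, $W_{j+1}$ and $\omega_{j+1}$. Set $L_{j+1}=L_j^{\xi_{j+1}}$ if $\|\xi_{j+1}\|\le r/2$, and $L_{j+1}=\varnothing$ otherwise.

The matrix $\Lambda_j'$ stays positive semidefinite and loses trace $\tau$ at each step. The flow has therefore stopped by time $J$. As $\kappa d\le\eta/2$, we always have
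$$\tfrac\eta2I\preceq\Lambda_j-\Lambda_j'\preceq\eta I.\tag{6}$$
In the one-step estimates below, we may assume that the flow has not yet stopped.

**Step 1: The failure probability increases.** In this step the cutoff is $a=\rho$. Define
$$Q_j=\mathbb E\prod_{x\in T}\Big(1-f_{L_j(\omega^x)}(\Lambda_j^{1/2}Xx)\Big).$$
Condition on $W_{\le j}$ and $H_{\le j}$. Then $\Lambda_j^{1/2}X$ has the law of $\Lambda_{j+1}^{1/2}X+\sqrt\tau\,C^{1/2}X'$, where $X'$ is an independent copy of $X$. Condition also on $X$, and write
$$y_x=\Lambda_{j+1}^{1/2}Xx,\qquad f_x=f_{L_j(\omega^x)},\qquad u_x=C^{1/2}\nabla f_x(y_x).$$
Let $\xi^x$ be the perturbation $\xi_{j+1}$ with $\omega_{j+1}=H_{j+1}(x)$. We compare the increments
$$\Delta_x=f_x(y_x+\sqrt\tau\,C^{1/2}X'x)-f_x(y_x),\qquad\Delta_x'=f_x^{\xi^x}(y_x)-f_x(y_x).$$

By Lemma 4(c), their means differ by $O(\tau^{3/2})$. Let $q=\langle x,x'\rangle$, and let $q'$ be the cosine of the angle between $u_x$ and $u_{x'}$ (zero if either vanishes). Taylor's theorem and Lemma 4(b) give
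$$\begin{aligned}\mathbb E[\Delta_x\Delta_{x'}]&=\tau|u_x||u_{x'}|\,qq'+O(\tau^{3/2}),\\ \mathbb E[\Delta'_x\Delta'_{x'}]&=\tau|u_x||u_{x'}|\,\frac{q^2+q'^2}2+O(\tau^{3/2}).\end{aligned}$$

Expand $\prod_x(1-f_x(y_x)-\Delta_x)$ in the increments, and do the same for $\Delta'$. The quadratic terms have nonnegative coefficients, and $qq'\le(q^2+q'^2)/2$. Terms of degree three or more have expectation $O(\tau^{3/2})$. Finally, $f_{L_{j+1}(\omega^x)}\le f_x^{\xi^x}$ by Lemma 4(a). Thus $Q_j\le Q_{j+1}+O(\tau^{3/2})$, and summing gives
$$Q_0\le Q_J+o(1).\tag{7}$$

**Step 2: Keeping the sets convex costs little measure.** In Steps 2 and 3 the cutoff is $a=r$, and $\xi=\xi_{j+1}$. Let
$$\tilde\Gamma_{j+1}=\mathbb E_gf_{L_j}^{\xi}(\Lambda_{j+1}^{1/2}g)\ \ge\ \Gamma_{j+1},$$
with $\tilde\Gamma_{j+1}=\Gamma_{j+1}$ after stopping. We claim that
$$\sum_{j<J}\mathbb E[\tilde\Gamma_{j+1}-\Gamma_{j+1}]=o(1),\tag{8}$$
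where the expectation is over $\omega$ and the $W_j$.

The event $\mathcal G=\{\|\xi\|\le r/2\}$ fails with probability $O(\tau^{3/2})$, so its failures contribute $O(\sqrt\tau)$ in total. Suppose $\mathcal G$ holds and $L_j\neq\varnothing$.

For $s\in[r,2r]$, the function $s|v|-\xi(v)$ is convex. Indeed, its Hessian vanishes in the radial direction and is positive on the orthogonal complement. Hence $V_s=\{D_\xi\le s\}$ has support function $h_{L_j}+s|\cdot|-\xi$, and $V_s\ominus sB=L_{j+1}$. Also,
$$f_{L_j}^\xi-f_{L_{j+1}}=\int|\chi_r'(s)|\,(\mathbb 1_{V_s}-\mathbb 1_{L_{j+1}+sB})\,ds.$$
By (6), the density of $\Lambda_{j+1}^{1/2}g$ is at most $\eta^{-d/2}$. Lemma 2 yields
$$\tilde\Gamma_{j+1}-\Gamma_{j+1}\le2r\eta^{-d/2}\int|\chi_r'(s)|\,\big[\operatorname{Per}V_s-\operatorname{Per}(L_{j+1}+sB)\big]\,ds.\tag{9}$$

Surface area is a mixed volume, and mixed volumes extend multilinearly to differences of support functions. Here $\xi=(\xi+2\|\xi\||\cdot|)-2\|\xi\||\cdot|$ is the difference of the support functions of two subsets of $3\|\xi\|B$. With $R_j$ the circumradius of $L_j$, expansion therefore gives
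$$\operatorname{Per}V_s\le\operatorname{Per}(L_j+sB)+\ell(\xi)+b_d(1+R_j)^d\|\xi\|^2.$$
The functional $\ell$ is linear, and $b_d$ depends only on $d$. The conditional law of $\xi$ and the event $\mathcal G$ are invariant under $\xi\mapsto-\xi$, so $\ell(\xi)\mathbb 1_{\mathcal G}$ has mean zero.

As long as $L_j\neq\varnothing$,
$$0\le h_{L_j}(e_i)\le h_K(e_i)-\sum_{l\le j}\xi_l(e_i).$$
The sum is a martingale whose increments are conditionally Gaussian with variance at most $2\tau$. So $\mathbb E(1+R_j)^d$ is bounded in terms of $d$ and $K$, where $R_j=0$ for an empty set. It follows that the bracket in (9), restricted to $\mathcal G$, has expectation at most
$$\mathbb E\operatorname{Per}(L_j+sB)-\mathbb E\operatorname{Per}(L_{j+1}+sB)+b_1\tau,$$
with $b_1$ independent of $r$ and $\tau$. This bound telescopes. Since $\int|\chi_r'|=1$, the sum in (8) is at most
$$2r\eta^{-d/2}\big(\operatorname{Per}(K+B)+b_1(d+1)\big)+O(\sqrt\tau)=o(1).$$

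**Step 3: $Z_j^{-1/2}$ is almost a supermartingale.** Condition on $W_{\le j}$, and put
$$M(\omega)=\mathbb E_g\,\mathcal M_C\big(\nabla f_{L_j(\omega)}(\Lambda_j^{1/2}g)\big),\qquad\bar M=\mathbb E_\omega[\Theta'(\Gamma_j)M]=\int\mathcal M_C\,d\mu_j.$$

We first control the effect of replacing $C'$ by $C$. The function $f_{L_j}$ is quasi-concave with values in $[0,1]$, so its variation along each line is at most 2. By (6), this implies $\mathbb E_g|\nabla f_{L_j}(\Lambda_j^{1/2}g)|\le2d/\sqrt\eta$. Moreover, $u\mapsto uu^\top/|u|$ is Lipschitz, and $\|C^{1/2}-C'^{1/2}\|_{\rm op}\le\sqrt\kappa$. The choice of $C'$ therefore gives
$$(\operatorname{tr}\bar M)^2\ge(k+1)\|\bar M\|_F^2-b_2\sqrt\kappa,\tag{10}$$
where $b_2$ depends only on $d$ and $\eta$.

By Lemma 4(c), the mean of $\tilde\Gamma_{j+1}-\Gamma_j$ over $(W_{j+1},\omega_{j+1})$ is $O(\tau^{3/2})$. By Lemma 4(b) and the Lipschitz property of $\nabla f_{L_j}$,
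$$\tilde\Gamma_{j+1}-\Gamma_j=-\sqrt{\tau/2}\,\langle W_{j+1}+\omega_{j+1}I,M\rangle+O(\tau+\|\xi\|^2).$$
Let $\Delta=\mathbb E_\omega\Theta(\tilde\Gamma_{j+1})-Z_j$, which is a function of $W_{j+1}$. Taylor expansion gives $\mathbb E|\Delta|^3=O(\tau^{3/2})$ and
$$\begin{aligned}\mathbb E\Delta&=\tfrac\tau4\,\mathbb E_\omega\big[\Theta''(\Gamma_j)\big(\|M\|_F^2+(\operatorname{tr}M)^2\big)\big]+O(\tau^{3/2}),\\ \mathbb E\Delta^2&=\tfrac\tau2\|\bar M\|_F^2+O(\tau^{3/2}).\end{aligned}$$
No trace term appears in the second line, because $\omega_{j+1}$ has been integrated out.

Since $\Theta'^2/\Theta''=\frac\theta{\theta-1}\Theta$, the Cauchy–Schwarz inequality gives
$$\|\bar M\|_F^2+(\operatorname{tr}\bar M)^2\le\frac{\theta Z_j}{\theta-1}\,\mathbb E_\omega\big[\Theta''(\Gamma_j)\big(\|M\|_F^2+(\operatorname{tr}M)^2\big)\big].$$
Our choice of $\theta$ satisfies $(k+2)(\theta-1)/\theta=3/2$. Using (10), we obtain
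$$\mathbb E\Delta\ge\frac{3\tau}{8Z_j}\|\bar M\|_F^2-\frac{b_2\tau\sqrt\kappa}{Z_j}-O(\tau^{3/2}).$$

Both $Z_j$ and $Z_j+\Delta$ are at least $\delta^\theta$. Hence
$$\begin{aligned}\mathbb E(Z_j+\Delta)^{-1/2}-Z_j^{-1/2}&=-\frac{\mathbb E\Delta}{2Z_j^{3/2}}+\frac{3\,\mathbb E\Delta^2}{8Z_j^{5/2}}+O(\tau^{3/2})\\&\le b_2\delta^{-5\theta/2}\tau\sqrt\kappa+O(\tau^{3/2}),\end{aligned}$$
because the two terms containing $\|\bar M\|_F^2$ cancel.

Passing from $(Z_j+\Delta)^{-1/2}$ to $Z_{j+1}^{-1/2}$ costs at most $\mathbb E_\omega[\tilde\Gamma_{j+1}-\Gamma_{j+1}]$ times a constant depending on $\delta$. Summing over $j$ and using (8) gives
$$\mathbb EZ_J^{-1/2}\le Z_0^{-1/2}+o(1)\le\gamma_d(K)^{-\theta/2}+o(1).\tag{11}$$

**Step 4: Conclusion.** By the stopping rule and (6), we can write $\Lambda_J=UU^\top+\Lambda''$, with $U\in\mathbb R^{d\times k}$ and $0\preceq\Lambda''\preceq2\eta I$. Given the $W_j$, define a $k$-dimensional family by
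$$K(\omega)=\{y\in\mathbb R^k:Uy\in L_J(\omega)+2rB\}.$$
By Anderson's inequality, removing an independent Gaussian summand cannot decrease the probability of a symmetric convex set. Therefore $\gamma_k(K(\omega))\ge\Gamma_J(\omega)$.

If this family has mass less than $z$, then $Z_J\le z+32\delta$. By (11) and Markov's inequality, this has probability at most $\sqrt{z\gamma_d(K)^{-\theta}}+o(1)$.

Realize $\Lambda_J^{1/2}X$ as $UX_k+\Lambda''^{1/2}X'$. With probability $1-o(1)$, we have $|\Lambda''^{1/2}X'x|\le\rho/2$ for all $x\in T$. On this event, any $x$ with $X_kx\in K(\omega^x)$ makes the product defining $Q_J$ vanish. Thus
$$Q_J\le\mathsf p_k(T,z)+\sqrt{z\gamma_d(K)^{-\theta}}+o(1).$$
Finally, since $K$ is closed and $T$ is finite,
$$Q_0\ge\mathbb P[\operatorname{dist}(Xx,K)\ge2\rho\text{ for all }x\in T]=\mathbb P[\mathcal F(T,K)=\varnothing]-o(1).$$
Combining these two bounds with (7) proves the proposition. □

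### F. Proof of Proposition 2

We first record the case $k=0$ of Proposition 1, for which $\theta=4$. Take $z=\bar\Phi(w(T)/2)$. Lemma 1 gives $\mathsf p_0(T,z)\le e^{-w(T)^2/8}$, so
$$\mathbb P[\mathcal F(T,K)=\varnothing]\le2\gamma_d(K)^{-2}e^{-w(T)^2/16}.\tag{12}$$

Now put $p=e^{-\lambda u^2/2}$ and $A_x=K_x\cap B$. Convexity gives $\operatorname{vol}(K_x\cap jB)\le j^k\operatorname{vol}A_x$ for $j\ge1$. Summing over annuli shows that $\operatorname{vol}A_x\ge c_kp$ for some $c_k>0$. A symmetric convex set of inradius $t$ lies in a slab of width $2t$. Consequently every $A_x$ contains $B'=c_k'pB$, for some $c_k'>0$.

Write $\sqrt\lambda=1-2\alpha$, and set $\delta=\alpha/(20\sqrt{k+1})$. Let $N$ be a maximal $\delta$-separated subset of $S$.

**Case 1: $|N|\ge e^{(1-\alpha)^2u^2/2}$.** Here $p|N|\to\infty$. We use a conditional form of the second moment argument of [1].

Fix large numbers $R$ and $\ell$. Let $E$ be the span of the eigenvectors of $|N|^{-1}\sum_{x\in N}xx^\top$ with eigenvalue above $1/\ell$. Let $x^\perp$ be the projection of $x$ onto $E^\perp$. The matrix has trace one, so
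$$\dim E\le\ell,\qquad\frac1{|N|^2}\sum_{x,x'\in N}\langle x^\perp,x'^\perp\rangle^2\le\frac1\ell.\tag{13}$$
At most $m=m(\delta,\ell)$ points of $N$ lie within distance $\delta/4$ of any given subspace of dimension at most $\ell+1$. Indeed, their projections are $\delta/2$-separated points of its unit ball.

Condition on the restriction of $X_k$ to $E$, and let
$$N'=\{x\in N:|x^\perp|\ge\delta/4,\ |X_k(x-x^\perp)|\le R\}.$$
For large $u$, Markov's inequality gives $|N'|\ge|N|/2$ with probability at least $1-4k/R^2$. Assume this holds. Below, $c$ and $b$ are positive constants depending only on $k,\delta,R$.

For $x\in N'$, the conditional density of $X_kx$ is bounded below on $B$. Hence $p_x\triangleq\mathbb P[X_kx\in A_x]\ge cp$. Let $p_{xx'}$ be the corresponding joint probability for $x,x'\in N'$. There are two kinds of pairs.

- If $x'$ is within $\delta/4$ of $E+\mathbb Rx$, we use $p_{xx'}/(p_xp_{x'})\le1/(cp)$. There are at most $m|N|$ such pairs.
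- Otherwise, the Gram determinant of $x^\perp,x'^\perp$ is at least $(\delta/4)^4$. On $B\times B$, the ratio of the joint density to the product of the marginal densities is then a smooth function of parameters ranging over a compact set. It equals one when $\langle x^\perp,x'^\perp\rangle=0$. Thus $p_{xx'}/(p_xp_{x'})\le1+b|\langle x^\perp,x'^\perp\rangle|$.

For $\Upsilon=\sum_{x\in N'}\mathbb 1\{X_kx\in A_x\}/p_x$, these bounds and (13) give
$$\frac{\mathbb E\Upsilon^2}{(\mathbb E\Upsilon)^2}\le1+\frac{4b}{\sqrt\ell}+\frac{4m}{cp|N|}.$$
Apply the Paley–Zygmund inequality, and let $u$, then $\ell$, then $R$ tend to infinity.

**Case 2: $|N|<e^{(1-\alpha)^2u^2/2}$.** The caps $S(x_0)=\{x\in S:|x-x_0|\le\delta\}$, for $x_0\in N$, cover $S$. By concentration,
$$w(S)\le\max_{x_0\in N}w(S(x_0))+\sqrt{2\log|N|}.$$
So some cap satisfies $w(S(x_0))\ge\alpha u$. We magnify this cap and apply (12).

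Let $\mathcal A$ be the linear map that multiplies $x_0$ by $\delta$ and fixes its orthogonal complement. Put $\tilde x=\mathcal Ax/|\mathcal Ax|$ and $\tilde S=\{\tilde x:x\in S(x_0)\}$. Each $x$ in the cap is proportional to $x_0+v$, with $v\perp x_0$ and $|v|\le2\delta$. Then $\tilde x$ is proportional to $x_0+v/\delta$.

For $v,v'\perp x_0$ of norm at most 2, the sine of the angle between $x_0+v$ and $x_0+v'$ lies between $|v-v'|/5$ and $|v-v'|$. The canonical metric of $H$ is $\sqrt2$ times this sine. The map $x\mapsto\tilde x$ thus expands it by a factor of at least $1/(5\delta)$. The Sudakov–Fernique inequality gives
$$w(\tilde S)\ge\frac{\alpha u}{5\delta}=4u\sqrt{k+1}.$$

The measure $\gamma_k(B')$ is at least a constant multiple of $e^{-ku^2/2}$. By (12), the probability that $X_k\tilde S$ misses $B'$ is $O(e^{-u^2})$.

The law of $X_k\mathcal A^{-1}$ has a density with respect to the law of $X_k$. This density is a fixed integrable function of $X_kx_0$, determined by $k$ and $\delta$. Therefore the probability that $X_k\mathcal A^{-1}\tilde S$ misses $B'$ also tends to zero, uniformly.

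Finally, $X_kx=|\mathcal Ax|\,X_k\mathcal A^{-1}\tilde x$ and $|\mathcal Ax|\le1$. So w.h.p. some $x\in S$ satisfies $X_kx\in B'\subset K_x$. □
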